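\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\val}{\mathrm{val}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\uns}{\mathrm{unsat}}

\begin{document}
\title{Finding an Equilibrium of Demand Shaping Is PLS-Complete: Mixed Traffic at One Rate, and Constant Slack at Unequal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed demand shaping, deferrable applications (DAs) reschedule themselves until none can flatten the aggregate traffic further. Such an equilibrium is known to be approached almost surely. We study the worst-case complexity of finding one, when the number of timeslots is part of the input and the data are written in binary. We prove that the problem is PLS-complete even if all DAs share one peak rate and one time window, provided that interruptible and non-interruptible DAs are mixed. At a single rate, either class alone is solvable in polynomial time. We then consider non-interruptible DAs whose rates may differ by exponential factors. Here the problem remains PLS-complete even if every DA ignores traffic differences of up to $\tau_0$ times its own rate, for an absolute constant $\tau_0>0$. With any constant larger than $1$ in place of $\tau_0$, every instance is solvable in polynomial time.
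\end{abstract}

\begin{IEEEkeywords}
Demand shaping, deferrable applications, equilibrium, local search, PLS-completeness, gap amplification.
\end{IEEEkeywords}

\section{Introduction}

A cellular network is built for its busiest hour, so moving flexible traffic to quieter hours saves capacity. Flexible traffic is of two kinds. A backup can be paused and sent at any rate up to a cap. A video call runs at a fixed rate and cannot be paused. These are called continuous and discrete deferrable applications (DAs), respectively.

Zhou and Chen \cite{ZC} schedule both kinds together so as to minimize the variance of the aggregate traffic. Their distributed offline algorithm (Off-DS) converges almost surely to an equilibrium, where no single DA can lower the variance. Their performance bound is proved at equilibrium, and their online algorithm runs the same iteration in every timeslot. It therefore matters whether an equilibrium can be found quickly, by Off-DS or by any other method.

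We show that in general it cannot, unless every problem in the local search class PLS can be solved quickly. We identify two separate causes.

The first is the mixture of the two traffic classes, which is the distinguishing feature of the model in \cite{ZC}. Suppose that all DAs have peak rate $1$ and may use the whole day. If all are continuous, or all are discrete, an equilibrium can be computed in polynomial time. If both kinds are present, the problem is PLS-complete (Theorem~\ref{thm:mixed}).

The second is disparity of rates, and it survives approximation. Say that a discrete DA has slack $\tau$ if it moves only when this lowers the mean traffic it meets by more than $\tau$ times its own rate. When rates may differ by exponential factors, finding an equilibrium is PLS-complete for a constant slack $\tau_0>0$, even without continuous DAs (Theorem~\ref{thm:slack}). Any constant slack $\tau>1$ makes the problem polynomial (Theorem~\ref{thm:easy}). Table~\ref{tab} collects the results.

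\begin{table}[t]
\centering
\begin{tabular}{||l|l|c|l||}
\hline
DAs & Rates & Slack & Complexity\\ \hline
continuous & arbitrary & $0$ & polynomial\\
discrete & one rate & $0$ & polynomial\\
mixed & one rate & $0$ & PLS-complete\\
mixed & polynomial ratio & fixed $\tau>0$ & polynomial\\
discrete & arbitrary & $\tau\le\tau_0$ & PLS-complete\\
mixed & arbitrary & fixed $\tau>1$ & polynomial\\ \hline
\end{tabular}
\caption{Complexity of finding an equilibrium.}\label{tab}
\end{table}

Section~\ref{sec:rw} discusses earlier work, and Section~\ref{sec:model} defines the problem. Section~\ref{sec:easy} gives the algorithms. Sections~\ref{sec:mixed} and~\ref{sec:slack} prove the two hardness theorems, and Section~\ref{sec:end} concludes.

\section{Related Work and Issues}\label{sec:rw}

Off-DS extends the randomized protocol of Gan, Topcu and Low \cite{GTL} for discrete loads. Finding a globally flattest schedule of discrete loads is NP-hard; see, e.g., \cite{Hassan}. This does not settle the complexity of equilibria. For example, discrete DAs that last one timeslot form a game on restricted parallel links, where equilibria are computable in polynomial time for arbitrary rates \cite{GLMM}.

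In general, discrete DAs play a weighted affine congestion game. Exact equilibria are PLS-complete for congestion games \cite{FPT}, also with linear latencies \cite{ARV}, and for weighted games with identical linear latencies \cite{Fotakis}. These reductions may design the strategy sets or the network. In our instances a strategy is a single interval, and every interval of the right length is allowed.

Skopalik and V\"ocking \cite{SV} prove that multiplicatively approximate equilibria are PLS-complete for general latencies; see also \cite{ST}. Caragiannis \emph{et al.} \cite{CFGS} extend this to linear latencies with negative offsets, and compute $(2+\epsilon)$-approximate equilibria when the coefficients are nonnegative. These results compare an improvement with the player's total cost, which offsets can make tiny. Our slack compares it with the player's own contribution to the traffic.

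Several ideas below are borrowed. Circuits with geometrically decreasing weights, and players that act as locks, are standard in PLS reductions \cite{SY,SV}. The phases of Algorithm~\ref{alg} adapt those of \cite{CFGS}. Lemma~\ref{lem:gap} is Dinur's gap amplification \cite{Dinur}, with the geometric walks of \cite{RS} and the degree reduction of \cite{PY}. We include its proof because we need locality properties that the usual statement omits.

Our results concern the worst case. The hard instances have many timeslots, spiky base traffic and numbers with many digits. They rule out a general guarantee, but are consistent with the fast convergence observed in the simulations of \cite{ZC}.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Base Traffic and Deferrable Applications}

We use the model of \cite{ZC}. There are $T$ timeslots, with timeslot $t$ identified with $[t-1,t)$. There is a base traffic profile $b\ge0$, and there are $N$ DAs.

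A \emph{continuous} DA $n$ chooses a profile with $\underline p_n(t)\le p_n(t)\le\overline p_n(t)$ and $\sum_tp_n(t)=P_n$. A \emph{discrete} DA $n$ chooses an interval $I_n$ of $l_n$ timeslots within its window, and has profile $p_n=r_n\mathbf 1_{I_n}$. Its \emph{size} is $s_n=\|p_n\|^2=r_n^2l_n$. Every DA is assumed to have a feasible profile.

The aggregate traffic is $L=b+\sum_np_n$. The objective is the time variance of $L/N$, which equals $\|L\|^2/(TN^2)$ minus a constant.

\subsection{Equilibria}

The \emph{price} of an interval $I$ for a discrete DA $n$ is
\begin{equation}
\pi_n(I)=\frac1{l_n}\sum_{t\in I}\big(L(t)-p_n(t)\big).
\end{equation}
If moving to $I$ changes its profile by $u$, then $\|u\|^2\le2s_n$, and $\|L\|^2$ falls by the \emph{gain}
\begin{equation}\label{eq:gain}
-2\langle L,u\rangle-\|u\|^2=2r_nl_n\big(\pi_n(I_n)-\pi_n(I)\big).
\end{equation}
A feasible schedule is a \emph{$\tau$-equilibrium} if, for all feasible alternatives $p$ and $I$,
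\begin{align}
\langle L,p-p_n\rangle&\ge0 &&\text{for continuous } n,\label{eq:c}\\
\pi_n(I_n)&\le\pi_n(I)+\tau r_n &&\text{for discrete } n.\label{eq:d}
\end{align}
Condition \eqref{eq:d} says that no gain exceeds $2\tau s_n$. For $\tau=0$ these are the equilibrium conditions of Off-DS \cite[Sec.~IV-C]{ZC}.

\begin{remark}
At a $\tau$-equilibrium, \eqref{eq:gain} gives $-\langle L,u\rangle\le(1+\tau)s_n$ for each discrete DA. By convexity, the objective is then within $2(1+\tau)\sum_ns_n/(TN^2)$ of optimal. This is the bound of \cite{ZC} multiplied by $1+\tau$. The bound alone is easy to achieve by rounding the convex relaxation. Our hardness results concern stability. \hfill$\Box$
\end{remark}

\subsection{Problem Formulation}

For a fixed rational $\tau\ge0$, we want to find a $\tau$-equilibrium. All data are rationals in binary, and $b$ is listed slot by slot.

PLS is the class of problems that ask for a local optimum when an initial solution, the objective and an improving step are computable in polynomial time \cite{JPY}. Our problem is in PLS. Given the intervals of the discrete DAs, minimize $\|L\|^2$ over the continuous DAs. This convex quadratic program can be solved exactly in polynomial time \cite{KTK}, and its solution satisfies \eqref{eq:c}. Any violation of \eqref{eq:d} then gives a move that lowers the minimum.

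We reduce from the following PLS-complete problem, which contains the problem \textsc{Flip} of \cite{JPY}.

\textbf{LocalOpt:} Given a circuit $\val$ from bit strings of a fixed length to $\{0,\dots,2^m-1\}$, and a circuit $\nxt$ from such strings to such strings, find $y$ with $\val(\nxt(y))\le\val(y)$.

Both reductions store bits $a_1,\dots,a_m$ and strings $y^1,\dots,y^m$ in the schedule. Define the thresholds
\[
v_k=\sum_{i<k}a_i2^{m-i}+2^{m-k}.
\]
Let $y=y^k$ for the largest $k$ with $a_k=1$, and let $y$ be all zeros if there is no such $k$.

\begin{lemma}\label{lem:thr}
Suppose that, for every $k$,
\begin{enumerate}
\item[(i)] $a_k=1$ implies $\val(y^k)\ge v_k$;
\item[(ii)] $a_k=0$ implies $\val(\nxt(y))<v_k$.
\end{enumerate}
Then $y$ solves LocalOpt. \hfill$\Box$
\end{lemma}
\begin{IEEEproof}
Let $a=\sum_ia_i2^{m-i}$. By (i), $\val(y)\ge a$. Suppose that $\val(\nxt(y))>a$, and let $k$ be the first binary digit at which these two numbers differ. Then $a_k=0$ and $\val(\nxt(y))\ge v_k$, contradicting (ii).
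\end{IEEEproof}

\section{Polynomial-Time Cases}\label{sec:easy}

We use two operations. To \emph{settle} a set of DAs is to minimize $\|L\|^2$ jointly over the convex hulls of their feasible sets, with the other DAs fixed. Each settled DA then satisfies \eqref{eq:c}. To \emph{round} a discrete DA is to replace its convex combination of profiles by the best single profile. This raises $\|L\|^2$ by at most $s_n$, because a random profile $p$ drawn from the combination raises it by $E\|p\|^2-\|Ep\|^2$ on average.

For $0<\gamma\le1$, let $\Lambda=32N/\gamma^2$ and $\sigma_j=\Lambda^{1-j}\max_ns_n$. \emph{Block} $j$ consists of the discrete DAs with $\sigma_{j+1}<s_n\le\sigma_j$. Block $0$ is empty, and the last nonempty block has an index polynomial in the input length.

\begin{algorithm}[t]
\caption{Computing a $(1+3\gamma)$-equilibrium}\label{alg}
Settle all DAs. Then, for $j=0,1,\dots$ up to the last nonempty block, run phase $j$:
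\begin{enumerate}
\item Round the DAs of block $j+1$, one at a time.
\item Settle the continuous DAs together with the blocks after $j+1$.
\item If a DA $n$ of block $j$ has a gain above $2(1+2\gamma)s_n$, or a DA $n$ of block $j+1$ has a gain above $2\gamma s_n$, make that move and return to 2).
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:easy}
A $\tau$-equilibrium can be computed in time polynomial in
\begin{enumerate}
\item[(a)] the input length, for $\tau=0$, if all DAs are continuous or all are discrete with a common rate;
\item[(b)] the input length, $1/\tau$ and $\max r_n/\min r_n$, for $\tau>0$;
\item[(c)] the input length and $1/(\tau-1)$, for $\tau>1$. \hfill$\Box$
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) If all DAs are continuous, settle them. Otherwise scale the common rate to $1$. Then $l_n\pi_n(I)$ is $\sum_{t\in I}b(t)$ plus an integer, namely the total overlap of $I$ with other DAs. For each DA, rank the distinct fractional parts of its base sums, and replace the $i$-th smallest by $i/(T+1)$. This preserves all its comparisons between intervals. Start each DA at its smallest base sum. The total of the modified base sums and all pairwise overlaps is then within $N^2T$ of its minimum. Every improving move lowers it by at least $1/(T+1)$.

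(b) Settle all DAs and round the discrete ones. Now $\|L\|^2$ is within $\sum_ns_n$ of its relaxed minimum. Alternate between settling the continuous DAs and making a move of gain above $2\tau s_n$. There are at most $N\max s_n/(2\tau\min s_n)$ moves.

(c) Run Algorithm~\ref{alg} with $1+3\gamma\le\tau$. Let $L_0$ be the aggregate at the start of phase $j$. At any time in the phase, let $u_n$ be the change of $p_n$ since that start, and let $e=\sum_nu_n$.

The DAs that were settled at the start have $\langle L_0,u_n\rangle\ge0$. The DAs of block $j$ had gains of at most $2\gamma s_n$, so $2\langle L_0,u_n\rangle\ge-2(1+\gamma)s_n$ by \eqref{eq:gain}. Let $S$ and $S'$ be the sums of $s_n$ over the moves made so far in this phase by blocks $j$ and $j+1$. Then
\begin{align*}
\|e\|^2-2(1+\gamma)S&\le\|L_0+e\|^2-\|L_0\|^2\\
&\le N\sigma_{j+1}-2(1+2\gamma)S-2\gamma S'.
\end{align*}
Hence $\|e\|^2+2\gamma(S+S')\le N\sigma_{j+1}$. The phase therefore has at most $N\Lambda/(2\gamma)$ moves, and it changes $L$ by at most $\sqrt{N\sigma_{j+1}}$ in norm.

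A DA $n$ of block $j$ ends phase $j$ with gains of at most $2(1+2\gamma)s_n$, and never moves again. All later phases together change $L$ by at most $2\sqrt{N\sigma_{j+2}}\le2\sqrt{Ns_n/\Lambda}$. By \eqref{eq:gain}, its gains change by at most $4s_n\sqrt{2N/\Lambda}=\gamma s_n$. So \eqref{eq:d} holds at the end, and the final settling gives \eqref{eq:c}.
\end{IEEEproof}

\section{Mixed Traffic at a Single Rate}\label{sec:mixed}

\subsection{From Menus to Windows}

We first show that base traffic can confine DAs to prescribed choices. A \emph{menu instance} has jobs and fluids, and no base traffic.

A \emph{job} has a rate and a menu of disjoint intervals of equal length. It occupies one of them. Each interval carries a \emph{surcharge}, of either sign, which is added to its price. Any two menu intervals in the instance are disjoint or nested, and all their endpoints are distinct.

A \emph{fluid} $j$ spreads a mass $\mu_j\in(0,1)$ over a set $A_j$ of timeslots. The sets $A_j$ are disjoint, and each of their slots has an \emph{offset}.

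In a $\tau$-equilibrium of a menu instance, each job satisfies \eqref{eq:d} on its menu. Each fluid uses only those of its slots that minimize offset plus aggregate traffic.

\begin{lemma}\label{lem:menu}
Fix $\eta\in(0,1]$. In polynomial time one can reposition the intervals and fluid slots of a menu instance, preserving containment and disjointness, so that each length $l$ becomes a length in $[Ql,(1+\eta)Ql]$ for a common $Q$. Moreover, for any rational rates, surcharges, masses and offsets, one can construct in polynomial time a demand shaping instance such that:
\begin{enumerate}
\item each job becomes a discrete DA of the same rate;
\item each fluid becomes a continuous DA with rate bounds $0$ and $1$;
\item every DA may use the whole day;
\item for $\tau\le1$, every $\tau$-equilibrium yields a $\tau$-equilibrium of the repositioned menu instance. \hfill$\Box$
\end{enumerate}
\end{lemma}
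\begin{IEEEproof}
Number the jobs $1,\dots,N_0$ and the intervals $1,\dots,K$. Take an integer $Q\ge K(N_0+1)/\eta+2$. If interval $i$ is $[\alpha,\beta)$ and belongs to job $n$, replace it by
\[
[\,Q\alpha+i,\;Q\beta+i+Kn\,).
\]
Replace fluid slot $t$ by slot $Qt$. Containment and disjointness are preserved. No slot touches two endpoints, and no fluid slot touches any.

Suppose that the distance from the left end of interval $i$ to the right end of interval $i'$, which belongs to job $n'$, is the new length of job $n$. Then $(i'-i)+K(n'-n)\equiv0\pmod Q$. This forces $i'=i$ and $n'=n$. So an interval of job $n$'s length runs from a left end to a right end only if it is on $n$'s menu.

Let $H$ exceed the sum of all job rates, the number of fluids and the largest absolute offset. On $A_j$, let $b$ be $2jH$ plus the offset. Elsewhere let $b(t)=\Phi(t)-\Phi(t-1)$, where $\Phi=W$ at left ends, $\Phi=-W+c_I$ at the right end of $I$, and $\Phi=0$ at all other points. The numbers $c_I$ are chosen below, and $W$ is then taken large.

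Call a slot \emph{below $j$} if it lies in some $A_i$ with $i<j$, or if it is a non-fluid slot with $b\le0$. For large $W$ this does not depend on the $c_I$. In every schedule, the slots below $j$ carry less traffic than those of $A_j$, and all remaining slots carry more.

Give continuous DA $j$ a volume equal to $\mu_j$ plus the number of slots below $j$. By \eqref{eq:c}, it sends at rate $1$ in all slots below $j$, and puts mass $\mu_j$ on the least loaded slots of $A_j$. These rate-$1$ parts add up to a known profile $\tilde b$, which is constant on each $A_j$. So the masses $\mu_j$ obey the rule for fluids.

Choose $c_I$, independently of $W$, so that $b+\tilde b$ sums over each menu interval $I$ to $-2W$ plus $|I|$ times its surcharge. Over any other interval of the same length, the sum is at least $-W-\max_I|c_I|$. For a sufficiently large $W$ with polynomially many digits, \eqref{eq:d} therefore confines every discrete DA to its menu, where its price differences are the prescribed ones. Finally, add a constant to $b$ to make it nonnegative. This affects neither \eqref{eq:c} nor \eqref{eq:d}.
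\end{IEEEproof}

\subsection{Ports, Links and Gates}

In the rest of this section all jobs have rate $1$, and we consider a $0$-equilibrium of a menu instance. We multiply each job's prices and surcharges by its length. The \emph{cost} of an interval is then its surcharge, plus its overlap with other jobs, plus the fluid mass inside it. Only the nesting of intervals will matter, so we may use the lengths produced by Lemma~\ref{lem:menu}.

The \emph{occupancy} of a slot is the number of jobs covering it. Its \emph{score} is its offset plus its occupancy. Offsets will be multiples of $1/4$, and masses will be below $1/4$. So a fluid with a unique slot of least score lies entirely in that slot. A ``slot of $I$'' always means a fresh slot inside $I$ and inside no smaller menu interval.

A \emph{node} $P$ is a job with two intervals $I^0(P)$ and $I^1(P)$, neither contained in another menu interval. Its value, also written $P$, is the index of the interval it occupies.

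A fluid that pushes a job must stay in a slot which that job covers. All jobs have the same rate, so we use two jobs to keep it there.

\emph{Ports.} A port of strength $\mu$ for the condition $P=\beta$ has three parts.
\begin{itemize}
\item A \emph{follower} job has two intervals $J^0,J^1$ inside $I^\beta(P)$, with surcharge $2\mu$ on $J^0$. Its overlap with $I^\beta(P)$ is constant, and we cancel it by a surcharge on $I^\beta(P)$.
\item A \emph{driver} fluid of mass $4\mu$ has a slot of $I^{1-\beta}(P)$ with offset $0$, and a slot of $J^1$ with offset $-1/2$.
\item The \emph{port slot} is another slot of $J^1$. It is used by one fluid of mass $\mu$.
\end{itemize}
If $P=\beta$, the driver's scores are $0$ and at least $1/2$. It avoids $J^1$, and the follower takes $J^1$ because $\mu<2\mu$. If $P\ne\beta$, the scores are $1$ and at most $1/2$. The driver enters $J^1$, and the follower takes $J^0$. So the port slot has occupancy $2$ if $P=\beta$, and $0$ otherwise.

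\emph{Links.} A link of strength $\mu$ from the condition $P=\beta$ to a target slot consists of such a port and a fluid of mass $\mu$. The fluid may use the port slot with offset $0$, or the target with offset $1/2$. If $P\ne\beta$, it avoids the target. If $P=\beta$ and the target has occupancy at most $1$, it lies on the target.

\emph{Guards.} To guard a link by a node $F$, add two ports for $F=1$, of strengths $4\mu$ and $\mu$. The first port slot becomes a third slot for the link's driver, with offset $-1$. The second becomes a third slot for its other fluid, with offset $-1/4$. If $F=1$, these slots have scores $1$ and $7/4$, and the link works as before. If $F=0$, both fluids lie in their third slots. The link then puts no mass on the target \emph{or in the intervals of $P$}.

The fluids of a link, guarded or not, have total mass at most $25\mu$.

\emph{Gates.} A gate of strength $\mu$ is a node $G$ with surcharge $\mu/2$ on $I^1(G)$, and with links of strength $\mu$ to slots of $I^0(G)$. Suppose that its intervals hold no jobs other than followers, and less than $\mu/2$ of other mass. Then $G=1$ exactly when one of its links delivers its mass. So $G$ computes the OR of the conditions of these links. Any circuit can be built from such gates.

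\subsection{The Construction}

Take a circuit that tests $\val(y^k)\ge v_k$, with $v_k$ computed from input bits $\hat a^k=(\hat a^k_1,\dots,\hat a^k_{k-1})$. Let $\Psi_k$ be the usual formula in conjunctive normal form stating that all gates of this circuit are evaluated correctly and that it accepts. Its variables are $\hat a^k$ and $w^k$, where $w^k$ consists of $y^k$ and the gate values. Each variable is held by a gate, called a \emph{register}. Each bit $a_k$ is a node.

We list the components in order, with every circuit in topological order. First, for $k=1,\dots,m$ in turn:
\begin{enumerate}
\item the registers $\hat a^k_i$, each with one link from $a_i=1$;
\item a circuit whose output $e_k$ is $1$ exactly when $\hat a^k_i\ne a_i$ for some $i<k$;
\item a \emph{reset} link from $e_k=1$ to a slot of $I^1(a_k)$;
\item a surcharge $M_k$ on $I^0(a_k)$.
\end{enumerate}
After these come, each for all $k$:
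\begin{enumerate}\setcounter{enumi}{4}
\item gates that read the bits of $y^k$ through links guarded by $a_k$, and a circuit that computes $y$ and $X^k$ from these gates and the $a_i$. Here $X^k$ is the value that $w^k$ takes when the test is run on $a_1,\dots,a_{k-1}$ and $\nxt(y)$;
\item the registers $w^k$, each with one link that copies the corresponding bit of $X^k$;
\item a circuit whose output $g_k$ is $1$ exactly when $a_k=0$, $e_k=0$ and $w^k=X^k$;
\item one \emph{clause job} for each clause of $\Psi_k$.
\end{enumerate}
A clause job has a \emph{rest} interval inside $I^1(a_k)$. For each of its literals, it also has an interval inside the interval that the register occupies when the literal is false. These literal intervals have surcharge $\epsilon/2$. A link of strength $\epsilon$ leads from $g_k=1$ to a slot of the rest interval. The intervals of all clause jobs and followers are pairwise disjoint.

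Let $\omega$ be $100$ times the number of links. The $i$-th item in this order has strength $\omega^{-i}$. Here an item is a gate, a reset link, a number $M_k$, or the final number $\epsilon$. Thus all links that come after an item of strength $\mu$ have total mass at most $\mu/4$.

Every link that reads a node, or uses it as a guard, comes after that node's own item, which for $a_k$ is $M_k$. The only exceptions are the guarded links that read $y^k$. Consequently, all gates other than registers compute correctly. The registers of $\Psi_k$ copy their inputs whenever $a_k=0$ and all clause jobs of $\Psi_k$ rest.

\subsection{Hardness}

\begin{theorem}\label{thm:mixed}
Finding a $0$-equilibrium is PLS-complete, even if every DA may use the whole day, every discrete DA has rate $1$, and every continuous DA has rate bounds $0$ and $1$. \hfill$\Box$
\end{theorem}
\begin{IEEEproof}
The construction has polynomial size. By Lemma~\ref{lem:menu}, it suffices to verify the hypotheses of Lemma~\ref{lem:thr} at an equilibrium of the menu instance. The cost of $I^0(a_k)$ always lies between $M_k$ and $5M_k/4$.

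Suppose that $a_k=1$. Then $e_k=0$, since the reset link would add $\omega M_k$ to the cost of $I^1(a_k)$. Likewise no clause job of $\Psi_k$ rests, since it would add at least $1$. Also $g_k=0$. If the registers violated a clause, every interval of its job would be covered by one other job. The rest interval would then be cheapest, by $\epsilon/2$, which is a contradiction. So the registers satisfy $\Psi_k$, with $\hat a_i^k=a_i$ for all $i<k$. This proves (i).

Suppose that $a_k=0$. If $g_k=0$, every rest interval of $\Psi_k$ costs $0$, so all its clause jobs rest. The registers then copy their inputs, which makes $g_k=1$. This contradiction shows that $g_k=1$. Hence $e_k=0$ and $w^k=X^k$. The slots of the rest intervals have occupancy at most $1$, so each rest interval costs $\epsilon$.

If in addition $\val(\nxt(y))\ge v_k$, the registers satisfy $\Psi_k$. Every clause job then has a literal interval of cost $\epsilon/2$, so none rests. Thus $I^1(a_k)$ costs at most $M_k/4$, and $a_k$ would move. This proves (ii).
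\end{IEEEproof}

\section{Unequal Rates and Constant Slack}\label{sec:slack}

The preceding reduction relies on exponentially small gains, as Theorem~\ref{thm:easy}(b) suggests. We now make every decision hold by a constant fraction of the job's rate. Gates will pass information from large rates to small rates. The difficulty is to pass it back up. We do this by a constant factor at a time. Each step may introduce errors, which we reduce before the next step.

There are no fluids in this section, and surcharges are again in units of price. Lengths are relative. The intervals directly inside any interval will fill at most half of it. So, after all lengths are multiplied by $4$, the intervals can be laid out with distinct endpoints.

Every comparison below is won by at least a constant times the rate of the job concerned, and there are finitely many kinds of comparison. By an \emph{equilibrium} we mean a $3\tau_0$-equilibrium of the menu instance, where $3\tau_0\le1$ is a positive rational below all these constants.

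\subsection{Gates and Heights}

A node of \emph{height} $h$ has rate $r=8^h$ and length $8$. A \emph{wire} from the condition $P=\beta$ is a job of length $1$ with the rate $r$ of $P$. It has one interval inside $I^\beta(P)$, and a \emph{target} interval with surcharge $r/2$. The jobs that can cover the target will always have total rate at most $r/4$. So the target has a price between $r/2$ and $3r/4$. The other interval has price $r$ if $P=\beta$, and $0$ otherwise. Hence the wire is at its target exactly when $P=\beta$.

A \emph{gate} $G$ of height $h$ is a node with surcharge $r/2$ on $I^1(G)$. It receives at most two wires from height $h+1$, with targets inside $I^0(G)$, and it sends at most two wires. An arriving wire adds $r$ to the price of $I^0(G)$. The outgoing wires add at most $r/4$ to either price. So $G$ computes the OR of its incoming conditions.

It follows that a value can be copied to any lower height, and that a polynomial-size circuit can be evaluated with a polynomial loss of height. Call a map \emph{$C$-local} if each output bit depends on at most $C$ input bits, and each input bit affects at most $C$ output bits. Such a map can be evaluated with a loss that depends only on $C$.

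\subsection{Local Gap Amplification}

A \emph{$(q,\Delta)$-template} consists of Boolean variables and a list of $M$ \emph{scopes}. Each scope is a set of at most $q$ variables, and each variable lies in between $1$ and $\Delta$ scopes. A \emph{table} has one bit for each scope and each pattern of values on it, saying whether that pattern is allowed. For an assignment $x$, let $\uns(x)$ be the fraction of scopes whose pattern is not allowed.

We use two standard facts.

\emph{Expanders} (see \cite{Dinur}). There are constants $d_0$ and $\lambda_0<1$ such that, for every $n$, one can construct in polynomial time a $d_0$-regular multigraph on $n$ vertices with two properties. The nontrivial eigenvalues of its walk matrix have modulus at most $\lambda_0$. Every set $S$ of at most $n/2$ vertices has at least $|S|$ outgoing edges.

\emph{Assignment testers} \cite{DR,Dinur}. There are constants $q_0$ and $c_0>0$ such that every nonempty $\Pi\subseteq\{0,1\}^n$ has a list of constraints on an input $z$ and on auxiliary bits, each reading at most $q_0$ bits, with two properties. If $z\in\Pi$, some auxiliary bits satisfy all constraints. If $z$ has relative Hamming distance $\zeta$ from $\Pi$, all auxiliary bits violate at least a fraction $c_0\zeta$ of them.

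\begin{lemma}\label{lem:gap}
There are constants $q\ge3$, $\Delta\ge4$, $C$ and $\delta\in(0,1)$ with the following property. From a $(q,\Delta)$-template with $M$ scopes one can construct, in polynomial time, a new $(q,\Delta)$-template with at most $CM$ scopes, and three $C$-local maps:
\begin{enumerate}
\item a map from tables to new tables;
\item an \emph{encoder}, which maps a table and a satisfying assignment to a satisfying assignment of the new table;
\item a \emph{decoder}, which maps each new assignment $x'$ with $\uns(x')\le\delta$ to an $x$ with $\uns(x)\le\uns(x')/2$. \hfill$\Box$
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $q=\max\{q_0,3\}$ and $\Delta=\max\{d_0+1,4\}$. Put an expander on the scopes, join any two scopes that share a variable, and add loops to make the graph regular. Its degree $d$ and its eigenvalue bound $\lambda<1$ are absolute constants. Give each variable a \emph{home} scope that contains it. The integers $\kappa\ge2$ and $R$ are chosen later, and the constants $c_1,c_2$ below do not depend on them.

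\emph{Powering.} Each vertex gets a label. It holds an \emph{opinion} on every variable in the scopes within distance $R$. Its opinion on any other variable is defined to be $0$. A \emph{walk} is a random walk that stops with probability $1/\kappa$ before each step. Decode $x_i$ as the more likely opinion on $i$ at the end of a walk from the home of $i$, with ties going to $0$. The distribution of the end can be computed by linear algebra, and $x_i$ depends only on labels within distance $R+1$ of the home.

The test takes a walk $u_0,\dots,u_\ell$ from a uniformly random vertex. Position $j$ is \emph{faulty} if the opinions of $u_0$ and $u_\ell$ on the scope $u_j$ differ, or form a pattern that is not allowed. The test rejects if $\ell\le R$ and some position is faulty. Labels copied from a satisfying assignment always pass.

Let $U$ be the set of scopes violated by $x$, and let $\beta=|U|/M$. Fix $u\in U$. The home of each variable $i$ of $u$ is $u$ or a neighbor of $u$. So a walk from $u$ ends with the opinion $x_i$ with probability at least $\gamma=1/(4d)$. Every allowed pattern differs from $x$ on some variable, and therefore has probability at most $1-\gamma$. Hence two independent walks from $u$ end with the same allowed pattern with probability at most $1-\gamma$.

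Cutting the test walk at a visit to $u$ gives two walks from $u$. By reversibility, the probability of the test walk is $\kappa/M$ times the product of their probabilities. So the expected number of faulty positions in $U$ is at least $\gamma\kappa\beta$. Walks with $\ell>R$ contribute at most $\beta E[(\ell+1)\mathbf 1_{\ell>R}]$. This is at most $\gamma\kappa\beta/2$ for a suitable $R=R(\kappa)$.

Let $Z$ count the faulty positions in $U$ if $\ell\le R$, and let $Z=0$ otherwise. Then $EZ\ge\gamma\kappa\beta/2$. Two positions $j$ steps apart both lie in $U$ with probability at most $\beta(\beta+\lambda^j)$, so
\begin{align*}
EZ^2&\le2\sum_{i,j\ge0}(1-1/\kappa)^{i+j}\beta(\beta+\lambda^j)\\
&\le2\kappa\beta\Big(\kappa\beta+\frac1{1-\lambda}\Big).
\end{align*}
For $\beta>0$, the test thus rejects with probability at least $(EZ)^2/EZ^2\ge c_1\min\{\kappa\beta,1\}$. The test has $M(\kappa d)^{R+1}$ equally likely outcomes. Each is a predicate on two labels, taken to be a trivial predicate on the label of $u_0$ when $\ell>R$.

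\emph{Composition.} Pad the labels and the truth tables of these predicates to a common constant length. Encode them by the Hadamard code, which has relative distance $1/2$. Let $\Pi$ consist of the encoded triples (label, label, predicate) in which the predicate accepts the labels. This set has constant size.

Give each vertex a block of variables for its encoded label. Give each outcome a copy of the assignment tester for $\Pi$. Its first two inputs are the blocks of the two vertices. Its third input is fixed to the encoded predicate and substituted into the constraints. So the old table affects the new table, but not the new scopes.

Decode each block to a nearest codeword. If an outcome rejects the decoded labels, its triple is at relative distance at least $1/12$ from $\Pi$. Then at least a fraction $c_0/12$ of its constraints are violated.

\emph{Degree reduction.} Delete unused variables, and decode them as $0$. Give every occurrence of a variable its own copy. Join the copies by equality constraints along an expander, and decode by majority. There are at least as many violated equalities as minority copies. So decoding does not increase the number of violated constraints. The number of constraints grows by a factor of at most $1+q_0d_0$, and the result is a $(q,\Delta)$-template.

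Altogether, $\uns(x')\ge c_2\min\{\kappa\,\uns(x),1\}$ for a rational constant $c_2\in(0,1]$. Take $\kappa\ge2/c_2$ and $\delta=c_2/2$. Every step involves only neighborhoods of bounded radius in a graph of bounded degree, so all three maps are $C$-local.
\end{IEEEproof}

\subsection{Relays}

\begin{lemma}\label{lem:relay}
For every integer constant $A\ge1$ there are a constant $A'$ and, for each $(q,\Delta)$-template, a polynomial-size gadget, called a \emph{relay}, with the following property. It receives a table and an assignment $x$ by wires from height $h$, and the same table from height $h+A'$. The number of wires per bit is bounded independently of $A$. It outputs an assignment at height $h+A$. In equilibrium, if $\uns(x)\le\delta/2$, then the output has $\uns\le\delta$. \hfill$\Box$
\end{lemma}
\begin{IEEEproof}
Scale so that $8^h=1$. For each scope and pattern, form the clause ``the variables differ from this pattern, or its table bit is $1$.'' Each violated scope makes exactly one clause false. Regard the table bits as additional variables, and extend $x$ by their values. Every variable lies in at most $D=\Delta2^q$ clauses. Put
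\[
B=2(D+q+2),\qquad\rho=\frac{\delta}{64q},\qquad r=8^{A+1}.
\]
Choose integers $K_0\ge4r/\rho$, then $K\ge\max\{D+1,64rK_0\}$, and then $A'$ with $8^{A'}\ge BK$. The relay has the following jobs.

\emph{Registers.} Each variable has a node $w_i$ of rate $1/8$ and length $BK$. For an ordinary variable, $D+1$ wires of rate $1$ arrive in $I^\beta(w_i)$ when $x_i\ne\beta$, for $\beta=0,1$. For a table bit, one wire of rate $8^{A'}$ does so instead.

\emph{Flag.} The node $F$ has rate $1/16$ and length $BMK$. Its interval $I^0(F)$ has surcharge $3\theta/4$, where $\theta=\delta/(8B)$.

\emph{Clause jobs.} Each has rate $1/8$ and length $K$. It has a rest interval inside $I^1(F)$, and literal intervals inside the registers as in Section~\ref{sec:mixed}. A literal interval has surcharge $-1/(2K)$. A wire of rate $1$ arrives in it when the literal is false under $x$. So the rest interval has price $F/16$, and a literal interval has price
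\begin{equation}\label{eq:lit}
\tfrac18\mathbf 1[\text{false under }w]+\tfrac1K\mathbf 1[\text{false under }x]-\tfrac1{2K}.
\end{equation}

\emph{Readers.} Each ordinary variable has a job of rate $\rho$ and length $K$, with three intervals. The first is inside $I^1(F)$. The second is inside $I^1(w_i)$ and has surcharge $1/64$. The third is inside no other interval and has surcharge $1/32$.

\emph{Outputs.} Each reader has an output job of rate $r$ and length $K_0$. Its interval $I^0$ lies inside the reader's third interval. Its interval $I^1$ lies inside no other interval and has surcharge $\rho/2$. One wire from $I^1$ copies its value to a gate of height $h+A$.

An output job adds at most $1/64$ to its reader's price. So the reader takes its first interval if $F=0$, its second if $F=1$ and $w_i=0$, and its third if $F=w_i=1$. The outgoing wire adds at most $\rho/4$ to the output job's price. So that job takes $I^1$ exactly when the reader takes its third interval. Thus the relay outputs $w$ whenever $F=1$.

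The register of a table bit is always correct. Its wire adds at least $1$ to the price of the wrong interval, while all other jobs add less than $1/2$ to either price.

Suppose that $F=0$. By \eqref{eq:lit}, a clause job takes a literal that is true under both $w$ and $x$ if there is one, and otherwise rests. If $w_i\ne x_i$, no clause job or reader lies in the intervals of $w_i$. The interval that it occupies then holds $D+1$ wires, and the other holds at most $D$, so it would move. Hence $w=x$, and at most $\delta M/2$ clause jobs rest. They add at most $\theta/2$ to the price of $I^1(F)$. The at most $qM$ readers add at most $q\rho/B=\theta/8$. The total is below $3\theta/4$ by at least $\theta/8$, so the flag would move.

Therefore $F=1$. If a clause is false under $w$, all its literal intervals have price at least $1/8-1/(2K)\ge3/32$, so its job rests. If more than $\delta M$ jobs rested, the price of $I^1(F)$ would exceed $\theta$, and the flag would move. Hence $\uns(w)\le\delta$.
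\end{IEEEproof}

\subsection{Hardness}

\begin{theorem}\label{thm:slack}
There is an absolute constant $\tau_0>0$ such that, for every rational $\tau\in[0,\tau_0]$, finding a $\tau$-equilibrium is PLS-complete when the rates are unrestricted. This holds even if all DAs are discrete and every DA may use the whole day. \hfill$\Box$
\end{theorem}
\begin{IEEEproof}
Take a circuit of fan-in and fan-out two that tests $\val(z)\ge v$. It gives a template $\Gamma_0$ with a variable for each input and gate, a scope for each gate, and singleton scopes for the inputs and the output. The table for a threshold $v$ requires correct gate values, acceptance, and the given bits of $v$. Let $\Gamma_0$ have $M_0$ scopes, and let $J$ be least with $2^J>M_0$. Applying Lemma~\ref{lem:gap} repeatedly gives templates $\Gamma_1,\dots,\Gamma_{2J}$ of polynomial size, with tables computable from $v$.

A \emph{round} processes an assignment of $\Gamma_0$ as follows.
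\begin{enumerate}
\item Encode it $2J$ times.
\item Apply a relay followed by a decoder, $J$ times.
\item Decode $J$ more times.
\end{enumerate}
Suppose that the input satisfies its table. After the first stage $\uns=0$. In the second stage, $\uns\le\delta$ after each relay and $\uns\le\delta/2$ after each decoder. After the third stage, $\uns\le2^{-J}\delta<1/M_0$. So the output again satisfies the table of $\Gamma_0$, although it may differ from the input.

Each encoder, each decoder, and the copying of wires before each relay can be made to lose exactly $C_1$ in height. The constant $C_1$ does not depend on $A$. Choose $A=5C_1+1$, which also fixes $\tau_0$. A round then \emph{gains} height $JA-5JC_1=J$.

For each $k$, build a chain of rounds for the threshold $v_k$. It starts at height $0$ and ends at a height $h_k$. Let $y^k$ be the string $z$ in its output, and let a circuit compute
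\[
a_k=\mathbf 1[\val(y^k)\ge v_k].
\]
Another circuit computes $y$. It supplies chain $k$, at height $0$, with the assignment obtained by running the test on $\nxt(y)$ and $v_k$.

Chain $k$ needs its tables only at heights up to $h_k+JA+A'$, and these tables depend only on $a_1,\dots,a_{k-1}$. Choose $h_1>\dots>h_m>0$ with sufficiently large polynomial gaps. Then all the circuits just described run downward in height, and the whole instance has polynomial size.

In equilibrium, condition (i) of Lemma~\ref{lem:thr} holds by the definition of $a_k$. If $\val(\nxt(y))\ge v_k$, the input of chain $k$ satisfies its table. Then so does its output, and $a_k=1$. This is condition (ii).

Finally, apply Lemma~\ref{lem:menu}. Repositioning changes only the part of a price that comes from smaller intervals, and changes it by a relative amount of at most $\eta$. In every gadget this part is at most a constant times the job's rate. For a small constant $\eta$, each price thus changes by at most $\tau_0$ times that rate. A $\tau_0$-equilibrium of the demand shaping instance therefore yields a $3\tau_0$-equilibrium of the menu instance, and hence a solution of LocalOpt.
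\end{IEEEproof}

When all DAs are discrete, an iteration of Off-DS solves one convex quadratic program per DA and samples from its solution. It can be simulated in expected polynomial time, which gives the following.

\begin{corollary}
Suppose that some problem in PLS has no randomized polynomial-time algorithm. Then, for any polynomial-time initialization, the expected number of iterations that Off-DS needs to reach a $\tau_0$-equilibrium is not bounded by a polynomial in the input length. \hfill$\Box$
\end{corollary}

\section{Conclusion}\label{sec:end}

Equilibria of demand shaping are hard to compute in the worst case, for two reasons. At a single rate, continuous and discrete DAs are each tractable, but their mixture makes exact equilibria PLS-complete. With unrestricted rates, discrete DAs remain PLS-complete under a small constant slack, while any fixed slack above $1$ is tractable. We have not optimized $\tau_0$, which is very small, and we leave open the complexity for slacks between $\tau_0$ and $1$. Our reductions also use many different durations. It would be useful to know whether hardness persists when all discrete DAs last equally long.

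\end{document}
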